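\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\mse}{\operatorname{mse}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The computational Fisher information\\ of generic sparse block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast methods for fitting the stochastic block model, such as pseudo-likelihood, replace the likelihood by something simpler. We ask how much statistical efficiency this must cost when expected degrees are bounded. The number of communities is fixed and arbitrary, and the results hold for almost every parameter; in particular, the communities have distinct expected degrees. We show that an estimator built from counts of small trees, computable in nearly linear time, is asymptotically normal with an information matrix $I_*$, which equals the information in a pseudo-likelihood minus an edge correction. The main result is an equivalence. On any open set of parameters, $I_*$ is almost everywhere the largest information accessible to circuits of polynomial size if and only if, almost everywhere, no such circuit estimates the labels better than belief propagation. The same is true for larger computational budgets, including an unlimited one. Thus, under the conjectured optimality of belief propagation, the convolution and local minimax theorems hold for polynomial-time estimators with $I_*$ in place of the Fisher information. Without any conjecture, the tree estimator is fully efficient at large constant degree, while on open sets of two-community models exhaustive search improves on its asymptotic risk by an arbitrarily large factor, although both converge at rate $\sqrt n$.
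\end{abstract}

\section{Introduction}\label{sec:intro}

The likelihood of a latent variable model for a large network usually cannot be evaluated, and in practice it is replaced by a fast substitute. Classical theory measures the resulting loss against the Fisher information. That benchmark may be out of reach of every fast method, and then it says little about which substitute to use. This paper is about the benchmark that takes its place.

We work with the stochastic block model \cite{HLL} with a known number $K\ge2$ of communities. The labels $c_1,\dots,c_n$ are independent with distribution $\pi$. Given the labels, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent Bernoulli variables with means
\[
p_{ij}=P_{c_ic_j}/n .
\]
Only $A$ is observed, and $\theta=(\pi,P)$ does not depend on $n$. The expected degrees $d_a=(P\pi)_a$ are then bounded, and every method misclassifies a positive fraction of the nodes.

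When the degrees grow, estimation of $\theta$ is well understood. Following \cite{CDP}, Bickel, Choi, Chang and Zhang \cite{BCCZ} proved that maximum likelihood and variational estimators are efficient if the degrees grow faster than $\log n$; see \cite{TCP} for spectral estimators. In that regime one does as well as if the labels were known. For sparse networks, Amini, Chen, Bickel and Levina \cite{ACBL} introduced a fast pseudo-likelihood, which treats the neighborhoods of the nodes as independent draws from a Poisson mixture. They proved consistency of the labels for two communities and growing degrees. They left open the limiting distribution of the parameter estimates, and suggested that parameters may be accessible under weaker conditions than labels. At bounded degree, Bickel, Chen and Levina \cite{BCL} had obtained $\sqrt n$-consistent estimators from counts of acyclic subgraphs, under an identifiability condition and with no claim of optimality. In the symmetric model, cycle counts give consistent estimators above the Kesten--Stigum threshold \cite{MNS15}, and the information in these counts is studied in \cite{Gha}.

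For the labels there is a precise conjecture about what fast methods can do. Decelle et al.\ \cite{DKMZ} predicted that belief propagation (BP) has the best accuracy attainable in polynomial time, and that in a \emph{hard phase} this is worse than the Bayes accuracy. See \cite{Mon,RSZ} for further developments, and \cite{MW,SW} for evidence from low-degree polynomials in this and related models. Recovery has been related to detection in \cite{MSS,DHSS}. The computational lower bounds for parameters that we know of concern consistency or rates of convergence \cite{DHSS,LG}, in the tradition of \cite{BR}. They do not apply when a fast estimator already has the parametric rate and only its variance is in question.

Here we treat that case, for almost every $\theta$. We construct a nearly linear-time estimator from tree counts, and identify its information matrix $I_*$ in terms of a refinement of the pseudo-likelihood of \cite{ACBL}. We then prove that a class of algorithms can extract more information than $I_*$ about the parameters exactly when it can beat BP on the labels. This is a reduction in both directions, and it preserves the constant in the asymptotic variance. For unrestricted algorithms it says that tree counts carry the full Fisher information precisely where BP is Bayes optimal. For polynomial size it turns the BP conjecture into a sharp efficiency bound. Under that conjecture, efficient estimation can be computationally infeasible in a model where $\sqrt n$-consistent estimation takes linear time.

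The proof rests on the fact that a tree has one more vertex than it has edges. This lets us express the covariance of an arbitrary smoothed statistic with a tree count through the effect on that statistic of one node and of one edge. These effects are themselves computable, so if BP is optimal they say nothing about the labels beyond what the local graph says. In the other direction, any better estimate of the labels yields an asymptotically ancillary statistic that is correlated with the tree estimator. The vertex-minus-edge form is that of the Bethe free energy \cite{DKMZ}, and our treatment of limits of gradients is modeled on Varadhan's nongradient method \cite{Var}.

Section~\ref{sec:alg} describes the algorithms and Section~\ref{sec:res} states the efficiency results. Section~\ref{sec:ex} gives an example with a large gap. Proofs are in Section~\ref{sec:proofs}, open questions in Section~\ref{sec:disc}, and two facts about tree counts in the Appendix.

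\section{Algorithms}\label{sec:alg}

Let $\Theta$ be the set of $(\pi,P)$ with positive entries, $\det P\ne0$ and $d_1>\dots>d_K$. Up to renaming the communities, this omits only a Lebesgue null set. We write $u=(\dot\pi,\dot P)$ for a tangent vector. For $t>0$, put $\theta^{(t)}=(\pi,tP)$ and $u^{(t)}=(\dot\pi,t\dot P)$.

\subsection{Estimation from tree counts}

For a tree $T$ with $|T|\ge1$ edges, let $N_T$ be the number of injective homomorphisms from $T$ to the graph. Then $\E N_T=n\mu_T+O(1)$ and $\Cov(N_T,N_{T'})=n\Sigma_{TT'}+O(1)$, where
\begin{equation}\label{eq:moments}
\mu_T(\theta)=\sum_{a\in[K]^{V(T)}}\prod_{i\in V(T)}\pi_{a_i}\prod_{ij\in E(T)}P_{a_ia_j},\qquad
\Sigma_{TT'}=\sum_H\mu_H-(|T|+1)(|T'|+1)\mu_T\mu_{T'} .
\end{equation}
The last sum is over the nonempty partial matchings of $V(T)$ with $V(T')$ for which the merged simple graph $H$ is a tree. Let $N_m,\mu_m,\Sigma_m$ collect these quantities for the nonisomorphic trees with at most $m$ edges. The matrix $\Sigma_m$ is invertible (Lemma~\ref{lem:clt}). With $\dot\mu_m$ the Jacobian of $\mu_m$, define
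\[
I_m(\theta)=\dot\mu_m^T\Sigma_m^{-1}\dot\mu_m,\qquad I_*(\theta)=\lim_{m\to\infty}I_m(\theta).
\]
The limit exists because $I_m$ increases with $m$ and is bounded by the information $I_c$ per node in the complete data $(c,A)$. From an initial value $\tilde\theta$ we take one step of the optimally weighted method of moments \cite{Han}:
\begin{equation}\label{eq:est}
\hat\theta_m=\tilde\theta+\bigl[I_m^{-1}\dot\mu_m^T\Sigma_m^{-1}\bigr](\tilde\theta)\,\bigl\{N_m/n-\mu_m(\tilde\theta)\bigr\}.
\end{equation}

In computing (\ref{eq:est}) we count instead the homomorphisms that are injective on the neighbors of each vertex. This changes $N_T$ by $O_P(1)$, since each additional map has a cycle in its image. The modified counts are obtained by passing messages along directed edges, one for each rooted subtree of $T$. By inclusion--exclusion, the message from $i$ to $j$ is a fixed polynomial in sums over the neighbors of $i$ other than $j$. For fixed $m$, the number of arithmetic operations is therefore linear in the size of the graph.

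\subsection{The initial value}

We use a moment estimator in the spirit of \cite{BCL}. A star with $k$ edges has $\mu_T=\sum_a\pi_ad_a^k$, and these moments for $k\le2K-1$ determine $(\pi,d)$ smoothly \cite{Lin}. An edge with $k$ further edges at one end and $l$ at the other has
\[
\mu_T=\sum_{a,b}\pi_ad_a^k\,P_{ab}\,\pi_bd_b^l .
\]
For $0\le k,l<K$ these determine $P$, by inverting a Vandermonde matrix. Hence $\theta=\Psi(\mu_{2K-1}(\theta))$ for a map $\Psi$ that is smooth near the image of $\Theta$. We set $\tilde\theta=\Psi(N_{2K-1}/n)$, with an arbitrary value if this is undefined or outside $\Theta$. It also follows that $I_m$ is positive definite for $m\ge2K-1$.

\subsection{Belief propagation}

The neighborhood of a node converges to a branching process \cite{BJR}. Its root has label $c\sim\pi$, and a vertex with label $a$ has a Poisson$(P_{ab}\pi_b)$ number of children with label $b$. Let $\tau$ be this tree without its labels, $\rho$ the law of $\tau$, and $\tau_j$ the subtrees at the children of the root. Let $x^r$ be the posterior distribution of $c$ given the first $r$ generations of $\tau$. Then $x^0=\pi$ and
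\begin{equation}\label{eq:bp}
x_a^{r+1}(\tau)\ \propto\ \pi_ae^{-d_a}\prod_j\bigl(Px^r(\tau_j)\bigr)_a .
\end{equation}
The limit $x=\lim_r x^r$ is the posterior given $\tau$, and satisfies the same recursion. By BP we mean running (\ref{eq:bp}) in the ball of radius $r$ around each node $i$. This gives $x^r(i)$, which we set to $\pi$ if the ball is not a tree. If $\sigma_i$ is the indicator vector of $c_i$, the average of $|x^r(i)-\sigma_i|^2$ converges to $\mse_r=1-\E|x^r|^2$. As $r\to\infty$ this decreases to $\mse(\theta)=1-\E|x|^2$.

\section{Efficiency results}\label{sec:res}

We begin with what the estimator achieves. The first statement is the standard theory of moment estimators.

\begin{theorem}[Attainment]\label{thm:attain}
Let $\theta\in\Theta$ and $\theta_n=\theta+O(n^{-1/2})$. Under $\theta_n$, for fixed $m\ge2K-1$, we have $\sqrt n(\hat\theta_m-\theta_n)\Rightarrow N(0,I_m(\theta)^{-1})$. If $m_n\to\infty$ slowly enough, at a rate not depending on $\theta$, then $\hat\theta=\hat\theta_{m_n}$ takes $O_P(n\log n)$ arithmetic operations and
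\[
\sqrt n(\hat\theta-\theta_n)\Rightarrow N\bigl(0,I_*(\theta)^{-1}\bigr).
\]
\end{theorem}

To describe $I_*$, let primes denote an independent copy of the tree and of functions of it. For $h\in L^2(\rho)^K$ put
\[
J_a(h)=\sum_j\frac{h_a(\tau_j)}{(Px(\tau_j))_a}-\E h_a .
\]
Given $u$ and $\Delta\in L^2(\rho)^K$, define
\begin{align*}
\ell_a&=\dot\pi_a/\pi_a+J_a(\dot Px+P\Delta), & s&=\textstyle\sum_ax_a\ell_a,\\
z&=x^TPx', & \dot z&=x^T\dot Px'+\Delta^TPx'+x^TP\Delta' .
\end{align*}
Think of $\Delta$ as the derivative of the posterior in the direction $u$. The linearized BP equation is
\begin{equation}\label{eq:lin}
\Delta_a=x_a(\ell_a-s),\qquad a=1,\dots,K .
\end{equation}

\begin{theorem}[Information formula]\label{thm:formula}
For almost every $\theta\in\Theta$ and every $u$, equation (\ref{eq:lin}) has a solution in $L^2(\rho)^K$, and every such solution satisfies
\begin{equation}\label{eq:formula}
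u^TI_*(\theta)u=\E s^2-\tfrac12\,\E\bigl[\dot z^2/z\bigr].
\end{equation}
\end{theorem}

\begin{rem}
In the pseudo-likelihood of \cite{ACBL}, a node with $b_k$ neighbors in block $k$ of a working partition contributes $\log\sum_a\pi_a\prod_ke^{-\lambda_{ak}}\lambda_{ak}^{b_k}$. Take the blocks to be the types of the subtrees hanging from the neighbors. The means $\lambda_{ak}$ become $(Px)_a\,d\rho$, and $s$ is the score of this mixture. So the first term of (\ref{eq:formula}) is a pseudo-likelihood information. The second corrects for each edge having been used at both of its ends.
\end{rem}

We now specify the competitors. Fix a nondecreasing budget $L(n)\ge n$. An \emph{algorithm in $\Cc$} is a sequence of randomized Boolean circuits of size $L(n)^{O(1)}$ with input $A$ and dyadic rational outputs. The choice $L(n)=n$ covers all polynomial-time algorithms, and $L(n)=2^{n^2}$ imposes no restriction. A \emph{statistic in $\Cc$} is a sequence $F=F_n(A)$ with $|F|\le n^{O(1)}$ which, for each $k$, is computed to within $n^{-k}$ by deterministic circuits of that size. The \emph{computational Fisher information} is
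\begin{equation}\label{eq:IC}
I_\Cc(\theta,u)=\sup_{F\in\Cc}\ \limsup_{n\to\infty}\ \frac1n\bigl\{2\,\partial_u\E_\theta F-\Var_\theta F\bigr\}.
\end{equation}
This is the best constant in the Cram\'er--Rao inequality for statistics in $\Cc$. Without restriction, it is the upper limit of the usual Fisher information per node. Tree counts show that $I_\Cc(\theta,u)\ge u^TI_*(\theta)u$.

We say that BP is optimal in $\Cc$ at $\theta$ if the following holds.
\begin{itemize}
\item[(B)] For every algorithm in $\Cc$ with outputs $\hat x_1,\dots,\hat x_n\in\mathbb R^K$ and every $\eps>0$,
\[
\pr_\theta\Bigl[\frac1n\sum_i|\hat x_i-\sigma_i|^2\le\mse(\theta)-\eps\Bigr]\to0 .
\]
\end{itemize}
Finally, put $\theta_w=\theta+w/\sqrt n$. The local risk of an estimator $\hat\psi$ of $v^T\theta$ is
\[
\Rc(\hat\psi,\theta)=\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|w|\le M}\E_{\theta_w}\bigl[M\wedge n(\hat\psi-v^T\theta_w)^2\bigr].
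\]
An estimator of $\theta$ is \emph{regular} at $\theta$ if its normalized error has the same limit law under every $\theta_w$.

\begin{theorem}[Labels and parameters]\label{thm:main}
For every budget $L$ and every open $U\subset\Theta$, the following are equivalent:
\begin{itemize}
\item[\textup{(a)}] Condition \textup{(B)} holds at almost every $\theta\in U$.
\item[\textup{(b)}] At almost every $\theta\in U$, we have $I_\Cc(\theta,u)=u^TI_*(\theta)u$ for all $u$.
\end{itemize}
If they hold, then at almost every $\theta\in U$ every estimator in $\Cc$ of any $v^T\theta$ satisfies
\begin{equation}\label{eq:lam}
\Rc(\hat\psi,\theta)\ge v^TI_*(\theta)^{-1}v,
\end{equation}
and the limit law of every regular estimator in $\Cc$ is a convolution of $N(0,I_*(\theta)^{-1})$ with another law. The estimator $\hat\theta$ attains both bounds.
\end{theorem}

\begin{rem}
For $L(n)=n$, condition (B) is the conjecture of \cite{DKMZ}, formulated for squared error, for circuits, and for any nonvanishing probability of success. We do not prove it. The implication from (b) to (a) shows that the information bound cannot be obtained from less. If the conjecture is true, then applying the theorem to both budgets shows that polynomial time reaches the Fisher information almost everywhere on $U$ if and only if BP is Bayes optimal almost everywhere on $U$.
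\end{rem}

At large constant degree no conjecture is needed.

\begin{theorem}[Large degrees]\label{thm:large}
There is an open set $U_0\subset\Theta$, containing $\theta^{(t)}$ for each $\theta\in\Theta$ and all $t\ge t_0(\theta)$, on which \textup{(B)} holds for unrestricted algorithms. Hence $\hat\theta$ is efficient among all estimators at almost every point of $U_0$.
\end{theorem}

\section{Example: A small dense community}\label{sec:ex}

Let $K=2$, and let $\theta_\kappa$ be given by
\[
\pi=(\kappa,1-\kappa),\qquad P=\gamma\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad \gamma=\frac1{16\kappa^2}.
\]
This is the one-community model of Montanari \cite{Mon}. Its signal-to-noise ratio is about $\kappa^2\gamma=1/16$, below the threshold $1/e$ that he found for local algorithms when $\kappa$ is small. We estimate the density of the small community, $v^T\theta=P_{11}$, with all parameters unknown.

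\begin{theorem}[A gap in the variance]\label{thm:gap}
There is an absolute constant $C$ such that, for every sufficiently small $\kappa$, there are an open neighborhood $U_\kappa\subset\Theta$ of $\theta_\kappa$ and an exponential-time estimator $\check P_{11}$ with
\[
\Rc(\check P_{11},\theta)\le C\kappa^{-4},\qquad C^{-1}\kappa^{-6}\le v^TI_*(\theta)^{-1}v<\infty\qquad\text{for all }\theta\in U_\kappa .
\]
The first bound also holds with $\limsup_n$ in the definition of $\Rc$.
\end{theorem}

If (B) holds for polynomial size on $U_\kappa$, then at almost every point of $U_\kappa$ the best polynomial-time estimator has rate $\sqrt n$, but its risk is at least $(C\kappa)^{-2}$ times that of $\check P_{11}$.

\section{Proofs of efficiency results}\label{sec:proofs}

Unless stated otherwise, graphs are drawn under some $\theta_n=\theta+O(n^{-1/2})$ and trees under $\theta$. We pass to subsequences of $n$ so that the limits we write exist, and put $\av_i=n^{-1}\sum_i$. The complete-data score is
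\[
S=S^u=\sum_i\frac{\dot\pi_{c_i}}{\pi_{c_i}}+\sum_{i<j}\frac{(A_{ij}-p_{ij})\dot P_{c_ic_j}}{(1-p_{ij})P_{c_ic_j}},
\]
so that $\partial_u\E F=\Cov(S,F)$. The complete-data model is an exponential family and is locally asymptotically normal with information $I_c$. In particular, the laws of $(c,A)$ under $\theta$ and $\theta_n$ are mutually contiguous.

Statistics in $\Cc$ are closed under sums, products and Lipschitz functions of a fixed number of arguments. They also include the conditional expectation, given $A$, of a polynomially bounded output of an algorithm in $\Cc$. To see this, average polynomially many runs, and fix the random bits by Hoeffding's inequality and a union bound over all graphs, as in \cite{Adl}. We suppress the rounding of real constants.

\subsection{Covariance identities}

A \emph{local function} depends on an unlabeled ball of fixed radius and is bounded by a polynomial in the size of the ball. Its value at node $i$ is written $f(i)$. The labeled balls around finitely many fixed nodes converge to independent copies of the tree, and their sizes have bounded moments of all orders. So moments of local functions converge, and their averages obey the law of large numbers.

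Let $\tau\oplus\tau'$ be $\tau$ with $\tau'$ attached as a new subtree of the root. Given $c=a$, the subtrees $\tau_j$ form a Poisson process with intensity $(Px)_a\,d\rho$. Mecke's formula \cite[Chapter 4]{LP} therefore reads
\begin{equation}\label{eq:mecke0}
\E\sum_jf(c,\tau,\tau_j)=\E\bigl[(Px')_c\,f(c,\tau\oplus\tau',\tau')\bigr].
\end{equation}
The variable $J_c(h)$ is a compensated Poisson sum, so $\E J_c(h)^2\le C\|h\|_2^2$. For square integrable $g_c(\tau)$, (\ref{eq:mecke0}) gives
\begin{equation}\label{eq:mecke}
\E[g_c(\tau)J_c(h)]=\E\bigl[h_c(\tau')\{g_c(\tau\oplus\tau')-g_c(\tau)\}\bigr].
\end{equation}

Let $\Pc$ be the linear span of the counts of injective root-preserving maps from finite rooted trees, including the constant $1$. It is dense in $L^2(\rho)$ (Lemma~\ref{lem:dense}). We regard $f\in\Pc$ also as the element $(f,\dots,f)$ of $\Pc^K$. For $\eta\in\Pc\otimes\Pc$, let $\eta(i,j)$ be the corresponding count of pairs of vertex-disjoint copies rooted at $i$ and $j$. It does not depend on $A_{ij}$. For $g\in\Pc^K$ and symmetric $\eta$, define $\Lc g,\bar\eta\in\Pc^K$ and $\check\eta\in\Pc$ by
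\begin{gather*}
(\Lc g)_b(\tau')=\E\bigl[P_{cb}\{g_c(\tau\oplus\tau')-g_c(\tau)\}\mid\tau'\bigr],\\
\bar\eta_a(\tau)=\E\bigl[(Px')_a\,\eta(\tau,\tau')\mid\tau\bigr],\qquad
\check\eta(i)=\sum_jA_{ij}\eta(i,j).
\end{gather*}

A \emph{tree statistic} $Z$ is a finite linear combination of the $N_T$. Let $\zeta_Z(i)$ be the part of $Z$ that comes from copies containing node $i$, and put $\eta_Z(\tau,\tau')=\zeta_Z(\tau\oplus\tau')-\zeta_Z(\tau)$. Then $\zeta_Z\in\Pc$. The function $\eta_Z$ counts the copies that use the new edge, so it is a symmetric element of $\Pc\otimes\Pc$. Since $T$ has $|T|+1$ vertices and $2|T|$ directed edges,
\begin{equation}\label{eq:euler}
Z=\sum_i\bigl\{\zeta_Z(i)-\tfrac12\check\eta_Z(i)\bigr\}.
\end{equation}
The symmetry of $\eta_Z$ also gives $\Lc\zeta_Z=\bar\eta_Z$.

Let $\nabla_{ij}F$ be the value of $F$ with $A_{ij}=1$ minus its value with $A_{ij}=0$, and write $\nabla=\nabla_{12}$. Let $\mathcal F^-$ be generated by the labels and edges not involving node $1$. Call a permutation invariant sequence $F=F_n(c,A)$ \emph{stable} if $\Var F=O(n)$, $\nabla F$ is bounded in $L^2$, and $F=F^-+D$ with $F^-$ measurable for $\mathcal F^-$ and $D$ bounded in $L^2$. The score is stable. So is a tree statistic, with $D=\zeta_Z(1)$ and $\nabla Z=\eta_Z(1,2)$. Write
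\[
\ip FH=\lim n^{-1}\Cov(F,H),\qquad \Lambda_F(g)=\Bigl\langle F,\sum_ig_{c_i}(i)\Bigr\rangle=\lim\Cov\bigl(F,g_{c_1}(1)\bigr).
\]

\begin{lem}\label{lem:cov}
For stable $F$, $g\in\Pc^K$, symmetric $\eta\in\Pc\otimes\Pc$ and a tree statistic $Z$,
\begin{align}
\Lambda_F(g)&=\lim\Cov\bigl(D,g_{c_1}(1)\bigr)+\Lambda_F(\Lc g),\label{eq:V}\\
\Lambda_F(\check\eta)&=\lim\E\bigl[P_{c_1c_2}\eta(1,2)\nabla F\bigr]+2\Lambda_F(\bar\eta),\label{eq:E}\\
\ip FZ&=\lim\bigl\{\Cov(D,\zeta_Z(1))-\tfrac12\E[P_{c_1c_2}\eta_Z(1,2)\nabla F]\bigr\},\label{eq:FZ}\\
\ip FS&=\lim\bigl\{\E[D\dot\pi_{c_1}/\pi_{c_1}]+\tfrac12\E[\dot P_{c_1c_2}\nabla F]\bigr\}.\label{eq:FS}
\end{align}
\end{lem}

\begin{proof}
By linearity, take $g_c=1\{c=a\}f$, where $f$ counts a rooted tree whose subtrees at the root are counted by $f_1,\dots,f_k$. Put $Y_l=\av_jP_{ac_j}f_l(j)$. Tuples of copies that overlap or contain node $1$ contribute $O(1/n)$ in $L^2$ to $\prod_lY_l$. Hence
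\[
\E[g_{c_1}(1)\mid\mathcal F^-]=\pi_a\prod_lY_l+O_{L^2}(1/n).
\]
Each $Y_l-\E Y_l$ is $O(n^{-1/2})$ in all moments, by Lemma~\ref{lem:clt}. Linearizing the product, the right side equals a constant plus $\av_j(\Lc g)_{c_j}(j)+o_{L^2}(n^{-1/2})$. Since $\Var F=O(n)$, its covariance with $F$ tends to $\Lambda_F(\Lc g)$. The remainder $g_{c_1}(1)-\E[g_{c_1}(1)\mid\mathcal F^-]$ is orthogonal to $F^-$, and its covariance with $D$ is $\Cov(D,g_{c_1}(1))+o(1)$. This proves (\ref{eq:V}).

For $Y$ not depending on $A_{12}$ we have
\begin{equation}\label{eq:ibp}
\E[F\,(A_{12}-p_{12})\,Y]=\E[p_{12}(1-p_{12})\,Y\,\nabla F].
\end{equation}
In $\av_i\check\eta(i)$, write $A_{ij}=(A_{ij}-p_{ij})+p_{ij}$. By (\ref{eq:ibp}), the first part gives the first term of (\ref{eq:E}). The second part is $n^{-2}\sum_{i\ne j}P_{c_ic_j}\eta(i,j)$. It linearizes as above to a constant plus $2\av_i\bar\eta_{c_i}(i)$, which proves (\ref{eq:E}).

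Now insert (\ref{eq:V}) and (\ref{eq:E}) in (\ref{eq:euler}). The terms $\Lambda_F(\Lc\zeta_Z)$ and $\Lambda_F(\bar\eta_Z)$ cancel, leaving (\ref{eq:FZ}). Finally, (\ref{eq:FS}) follows from (\ref{eq:ibp}) and the fact that $\dot\pi_{c_1}/\pi_{c_1}$ has mean zero and is independent of $\mathcal F^-$.
\end{proof}

Taking $F=Z$ in (\ref{eq:FZ}) gives
\begin{equation}\label{eq:ZZ}
\ip ZZ=\Var\zeta_Z-\Ec(Z),\qquad \Ec(Z)=\tfrac12\E[z\,\eta_Z^2].
\end{equation}
Stability will be obtained by averaging over random subgraphs.

\begin{lem}\label{lem:thin}
Keep each edge of $A$ independently with probability $q$. Let $F$ be a function of the resulting graph and of further independent randomness, and put $\bar F=\E[F\mid A]$. Then
\[
\Var F\ge\Var\bar F+\frac{1-q}{q}\,\E\sum_{i<j}A_{ij}(\nabla_{ij}\bar F)^2 .
\]
\end{lem}

\begin{proof}
Given $A$, the indicators of keeping the edges are independent with variance $q(1-q)$. The one for $ij$ has covariance $(1-q)\nabla_{ij}\bar F$ with $F$. Apply Bessel's inequality to $\Var(F\mid A)$.
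\end{proof}

\subsection{Proof of Theorem \ref{thm:attain} (attainment)}

By Lemma~\ref{lem:clt}, $\sqrt n(N_m/n-\mu_m)$ is asymptotically $N(0,\Sigma_m)$, uniformly on compact subsets of $\Theta$. So $\tilde\theta$ is $\sqrt n$-consistent, and a Taylor expansion of (\ref{eq:est}) gives the first claim, with the same uniformity.

Take increasing compact sets $\Theta_m$ whose interiors exhaust $\Theta$. For $n$ large in terms of $m$, the law of $\sqrt n(\hat\theta_m-\vartheta)$ under $\vartheta$ is within Prokhorov distance $1/m$ of $N(0,I_m(\vartheta')^{-1})$ whenever $\vartheta,\vartheta'\in\Theta_m$ and $|\vartheta-\vartheta'|\le n^{-1/4}$. For such $n$ we may also assume that the cost per node and edge is at most $\log n$. Choose $m_n\to\infty$ so that both statements hold. Since $I_{m_n}(\theta)\to I_*(\theta)$, the second claim follows.\qed

\subsection{Proof of Theorem \ref{thm:formula} (information formula)}

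Put $\Qc(Z)=2\ip SZ-\ip ZZ$. Then $u^TI_*u$ is the supremum of $\Qc$ over tree statistics. Thinning with probability $q$ turns the model $\theta$ into $\theta^{(q)}$, and $\bar N_T=q^{|T|}N_T$. The mean of $Z$ under $\vartheta^{(q)}$ equals that of $\bar Z$ under $\vartheta$, for every $\vartheta$. Differentiating this identity and using Lemma~\ref{lem:thin},
\begin{equation}\label{eq:mono}
\Qc_{\theta,u}(\bar Z)\ge\Qc_{\theta^{(q)},u^{(q)}}(Z)+\frac{1-q}q\,\Ec_\theta(\bar Z).
\end{equation}
So $\iota(t)=(u^{(t)})^TI_*(\theta^{(t)})u^{(t)}$ is nondecreasing. Call $\theta$ \emph{smooth} if $t\mapsto I_*(\theta^{(t)})$ is differentiable at $t=1$. By Lebesgue's theorem on monotone functions, polarization and Fubini's theorem, almost every $\theta$ is smooth.

\begin{lem}\label{lem:opt}
Let $\theta$ be smooth and fix $u$. There are a solution $\Delta\in L^2(\rho)^K$ of (\ref{eq:lin}) and tree statistics $Z_k$ such that $\Qc(Z_k)$ and $\ip{Z_k}{Z_k}$ tend to $u^TI_*u$, and
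\[
\zeta_{Z_k}-\E\zeta_{Z_k}\to s,\qquad \eta_{Z_k}\to\dot z/z\qquad\text{in }L^2 .
\]
\end{lem}

\begin{proof}
In (\ref{eq:mono}), choose $Z$ within $(1-q)^2$ of the supremum $\iota(q)$, and let $q\uparrow1$. This gives a maximizing sequence $Z_k$ for $\Qc$ with $\limsup\Ec(Z_k)\le\iota'(1)$. A maximizing sequence converges, in the seminorm of $\ip\cdot\cdot$, to the projection of $S$ on the closure of the tree statistics. Thus $\ip{Z_k}{Z_k}\to u^TI_*u$, and
\[
\Lambda(g)=\lim_k\Lambda_{S-Z_k}(g)
\]
exists on $\Pc^K$ and vanishes on $\Pc$. By (\ref{eq:ZZ}), $\Var\zeta_{Z_k}$ is bounded. Convex combinations of tails of the sequence are again maximizing. By Mazur's lemma we may therefore assume that $\zeta_{Z_k}-\E\zeta_{Z_k}\to\zeta_*$ and $\eta_{Z_k}\to\eta_*$ in $L^2$.

Apply (\ref{eq:E}) to $F=S-Z_k$ and let $k\to\infty$. Since $\check\eta\in\Pc$, we get
\begin{equation}\label{eq:star}
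2\Lambda(\bar\eta)=\E\bigl[\eta\,(z\eta_*-x^T\dot Px')\bigr]\qquad\text{for all symmetric }\eta\in\Pc\otimes\Pc .
\end{equation}
We use this to bound $\Lambda$. Because $P$ is invertible and the $d_a$ are distinct, there are polynomials $\chi_1,\dots,\chi_K$ in the root degree with $\E[P_{ac}\chi_b]=1\{a=b\}$. For $g\in\Pc^K$, take $\eta=\sum_b(g_b\otimes\chi_b+\chi_b\otimes g_b)$. Then
\[
\bar\eta_a=g_a+\sum_b\chi_b\,\E[P_{ac}g_b].
\]
The last sum ranges over a fixed finite-dimensional space, with coefficients $O(\|g\|_2)$. So (\ref{eq:star}) gives $|\Lambda(g)|\le C\|g\|_2$. Hence $\Lambda(g)=\E[g^T\Delta]$ for some $\Delta\in L^2(\rho)^K$, and $\sum_a\Delta_a=0$ because $\Lambda$ vanishes on $\Pc$. The left side of (\ref{eq:star}) is now $\E[\eta(\Delta^TPx'+x^TP\Delta')]$, and density yields $\eta_*=\dot z/z$.

Next apply (\ref{eq:V}) to $S-Z_k$. The terms of $S$ that involve node $1$ converge to
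\[
\dot\pi_c/\pi_c+\sum_j\dot P_{cc_j}/P_{cc_j}-(\dot P\pi)_c ,
\]
where $j$ runs over the children of the root. Given $(c,\tau)$, this has mean $\dot\pi_c/\pi_c+J_c(\dot Px)$. Also $\Lambda(\Lc g)=\E[g_cJ_c(P\Delta)]$ by (\ref{eq:mecke}). Therefore $\E[g^T\Delta]=\E[g_c(\ell_c-\zeta_*)]$ for all $g\in\Pc^K$, which says that $\Delta_a=x_a(\ell_a-\zeta_*)$. Summing over $a$ gives $\zeta_*=s$.
\end{proof}

Lemma~\ref{lem:opt} and (\ref{eq:ZZ}) prove (\ref{eq:formula}) for one solution. To treat the others, call a square integrable pair $(\zeta(\tau),\eta(\tau,\tau'))$ \emph{closed} if $\eta$ is symmetric and
\begin{equation}\label{eq:closed}
\E[\zeta J_c(h)]=\E[\eta\,x^Th']\qquad\text{for all }h\in L^2(\rho)^K .
\end{equation}

\begin{lem}\label{lem:recip}
If $(\zeta,\eta)$ is closed, then for every $\Delta\in L^2(\rho)^K$,
\[
\E[\zeta s]-\tfrac12\E[\eta\dot z]=\E[\zeta\dot\pi_c/\pi_c]+\tfrac12\E[\eta\,x^T\dot Px'] .
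\]
In particular, the left side does not depend on $\Delta$.
\end{lem}

\begin{proof}
By (\ref{eq:closed}), $\E[\zeta s]=\E[\zeta\ell_c]=\E[\zeta\dot\pi_c/\pi_c]+\E[\eta\,x^T(\dot Px'+P\Delta')]$. By symmetry, $\tfrac12\E[\eta\dot z]=\E[\eta\,x^T(\tfrac12\dot Px'+P\Delta')]$. Subtract.
\end{proof}

By (\ref{eq:bp}), $x_a(\tau\oplus\tau')=x_a(Px')_a/z$. For any solution of (\ref{eq:lin}) we have $x_a\ell_a=x_as+\Delta_a$, so
\[
s(\tau\oplus\tau')=\frac1z\sum_ax_a\bigl\{(Px')_a\ell_a+(\dot Px'+P\Delta')_a\bigr\}=s(\tau)+\dot z/z .
\]
Thus $(s,\dot z/z)$ is closed, by (\ref{eq:mecke}). Given two solutions, Lemma~\ref{lem:recip} shows that $\E[s_1s_2]-\frac12\E[\dot z_1\dot z_2/z]$ equals the right side of (\ref{eq:formula}) for each of them. This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:main} (from labels to parameters)}

\begin{lem}\label{lem:stable}
Let $\theta$ be smooth and satisfy \textup{(B)}. Let $F$ be stable, where $F$ and $D$ are statistics in $\Cc$ and $D$ is invariant under permutations fixing node $1$. Then $2\ip FS-\ip FF\le u^TI_*u$.
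\end{lem}

\begin{proof}
Since $D$ and $\nabla F$ are bounded in $L^2$, along a subsequence there are square integrable $\zeta$ and symmetric $\eta$ such that, for all local $f,\tilde f$,
\[
\E[Df(1)]\to\E[\zeta f],\qquad \E[\nabla F\,f(1)\tilde f(2)]\to\E[\eta\,f(\tau)\tilde f(\tau')].
\]
We claim that labels can be inserted in these limits as though $D$ and $\nabla F$ were local:
\begin{equation}\label{eq:remove}
\E[Df(1)\sigma_{1a}]\to\E[\zeta fx_a],\qquad
\E[\nabla F\,f(1)\tilde f(2)\sigma_{1a}\sigma_{2b}]\to\E[\eta\,f(\tau)\tilde f(\tau')x_ax'_b].
\end{equation}
This is the only step that uses (B).

Let $\Phi_1,\dots,\Phi_n\in[-1,1]$ be computed in $\Cc$, and put $Y=\av_i\Phi_i(\sigma_{ia}-x^r_a(i))$. Adding $\beta\Phi_i$ to coordinate $a$ of $x^r(i)$ gives an estimate with loss at most $\mse_r-2\beta Y+\beta^2+o_P(1)$. Apply (B) for both signs of $\beta$ and optimize. This gives
\begin{equation}\label{eq:Ysmall}
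|Y|\le(\mse_r-\mse)^{1/2}+o_P(1)
\end{equation}
under $\theta$, and by contiguity under $\theta_n$.

The variables $\Phi_{ij}=\nabla_{ij}F\,f(i)\tilde f(j)$ are uniformly integrable, so we may truncate them at a fixed level. By exchangeability, replacing $\sigma_{1a}$ by $x^r_a(1)$ in $\E[\Phi_{12}\sigma_{1a}\sigma_{2b}]$ then changes it by at most
\[
\E\Bigl|\frac1{n-1}\sum_{i\ne2}\Phi_{i2}\bigl(\sigma_{ia}-x^r_a(i)\bigr)\Bigr| .
\]
By (\ref{eq:Ysmall}), this vanishes as $n\to\infty$ and then $r\to\infty$. The same argument replaces $\sigma_{2b}$ by $x^r_b(2)$, and it applies to $D$ as well. This proves (\ref{eq:remove}).

Next we show that $(\zeta,\eta)$ is closed. For $g\in\Pc^K$ put $H=\sum_{j\ne1}(A_{1j}-p_{1j})g_{c_1}(j)$, with $g$ evaluated in the graph without node $1$. Then $H$ is orthogonal to $F^-$, so (\ref{eq:ibp}) gives
\[
\E[DH]=\E[FH]=\E\bigl[P_{c_1c_2}g_{c_1}(2)\nabla F\bigr]+o(1).
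\]
Put $h_a=(Px)_ag_a$. On $\{c_1=a\}$, the sum $\sum_jA_{1j}g_a(j)$ is a local function at node $1$, and $\sum_jp_{1j}g_a(j)\to\E h_a$. By (\ref{eq:remove}), the last display therefore converges to (\ref{eq:closed}). Such $h$ are dense and both sides of (\ref{eq:closed}) are continuous in $h$, so the pair is closed.

Take $Z_k$ from Lemma~\ref{lem:opt}. By (\ref{eq:FZ}) and (\ref{eq:remove}),
\[
\lim_k\ip F{Z_k}=\E[\zeta s]-\tfrac12\E[\eta\dot z].
\]
By Lemma~\ref{lem:recip}, (\ref{eq:FS}) and (\ref{eq:remove}), the right side equals $\ip FS$. It remains to let $k\to\infty$ in $2\ip F{Z_k}-\ip FF\le\ip{Z_k}{Z_k}$.
\end{proof}

An arbitrary statistic can be made stable at the cost of slightly more data.

\begin{lem}\label{lem:all}
Let $\theta$ be smooth. Suppose that there are $t>1$ arbitrarily close to $1$ for which $\theta^{(t)}$ is smooth and satisfies \textup{(B)}. Then every statistic $F$ in $\Cc$ satisfies, under $\theta_n$,
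\begin{equation}\label{eq:CR}
\limsup_n n^{-1}\{2\Cov(S,F)-\Var F\}\le u^TI_*(\theta)u .
\end{equation}
\end{lem}

\begin{proof}
As $\Var S=O(n)$, we may assume that $\Var F=O(n)$. Fix such a $t$, and put $n'=\lceil n\sqrt t\,\rceil$ and $q=n'/(tn)$. Draw $A$ on $n'$ nodes with parameter $\theta_n^{(t)}$. Choose an ordered set $V$ of $n$ nodes uniformly, and keep each edge with probability $q$. The graph on $V$ is exactly the model on $n$ nodes with parameter $\theta_n$. Evaluate $F$ on it, and put
\[
\bar F=\E[F\mid A],\qquad D_i=\bar F-\E[F\mid A,\ i\notin V].
\]
These are statistics in $\Cc$. The first is permutation invariant, and $\bar F-D_1$ does not involve node $1$.

Since $q\to t^{-1/2}<1$, Lemma~\ref{lem:thin} shows that $\nabla\bar F$ is bounded in $L^2$. Given $A$, the indicator of $i\in V$ has covariance $(1-n/n')D_i$ with $F$, and the covariance matrix of these indicators has norm at most $1$. Hence
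\[
(1-n/n')^2\sum_iD_i^2\le\Var(F\mid A),
\]
and $D_1$ is bounded in $L^2$. So Lemma~\ref{lem:stable} applies to $\bar F$ at $\theta^{(t)}$. We have $\Var\bar F\le\Var F$, and the derivative of $\E\bar F$ in the direction $u^{(t)}$ equals that of $\E F$ in the direction $u$. The left side of (\ref{eq:CR}) is therefore at most $\sqrt t\,\iota(t)$. Let $t\downarrow1$.
\end{proof}

Assume (a). By Fubini's theorem, almost every $\theta\in U$ satisfies the hypothesis of Lemma~\ref{lem:all}, and this gives (b). We record a consequence of (\ref{eq:CR}). If $F\in\Cc$ has variance $O(n)$ and $Z$ is a tree statistic, then applying (\ref{eq:CR}) to $Z+\beta F$ and optimizing over $\beta$ yields
\begin{equation}\label{eq:orth}
\ip F{S-Z}^2\le\ip FF\,\{u^TI_*u-\Qc(Z)\}.
\end{equation}

We now derive the bounds for estimators. Let $Y_n$ be $\sqrt n$ times the difference between a regular estimator and $\theta$. For (\ref{eq:lam}), let $Y_n$ instead be $\sqrt n(\hat\psi-v^T\theta)$ truncated at $\pm M|v|$, which does not increase the loss for $|w|\le M$. Along a subsequence, under $\theta$, the variable $Y_n$ converges jointly with the normalized complete-data score vector and all normalized tree counts. Call the first two limits $Y$ and $X$.

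By Lemma~\ref{lem:clt}, $X$ and the limiting counts are jointly Gaussian. Let $X_m$ be the projection of $X$ on the counts of trees with at most $m$ edges, and let $X_{m,n}$ be the same linear combination of the normalized counts at finite $n$. Then $X_m$ has covariance $I_m$ and converges in $L^2$ to some $X_*$ with covariance $I_*$. Put $W=X-X_*$ and $\Gamma=I_c-I_*$. Under $\theta_w$, the joint limit law is tilted by $\exp(w^TX-w^TI_cw/2)$.

Let $\phi$ be Lipschitz with compact support. Apply (\ref{eq:orth}) under $\theta_w$ to $F=\sqrt n\,\E[\phi(Y_n,X_{k,n})\mid A]$, with $Z$ the maximizer of $\Qc$ over trees with at most $m$ edges. Let $n$, then $m$, then $k$ tend to infinity. As $u$ is arbitrary,
\[
\E\bigl[\phi(Y,X_*)\,(W-\Gamma w)\,e^{w^TX}\bigr]=0 .
\]
Hence $\E[(W-\Gamma w)e^{w^TW}\mid Y,X_*]=0$ for every $w$. So the function $w\mapsto\E[e^{w^TW-w^T\Gamma w/2}\mid Y,X_*]$ has zero gradient, and equals $1$.

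The likelihood ratio of $(Y,X_*)$ is thus $\exp(w^TX_*-w^TI_*w/2)$. In other words, $Y$ is a randomized estimator in the experiment that observes $X_*\sim N(I_*w,I_*)$. The convolution and minimax theorems for a normal mean \cite[Chapter 8]{vdV} give the two bounds, and Theorem~\ref{thm:attain} shows that $\hat\theta$ attains them.

\subsection{Proof of Theorem \ref{thm:main} (from parameters to labels)}

Let $\bullet$ be the tree with one vertex, and put $y=Px(\bullet)$, where $x_a(\bullet)\propto\pi_ae^{-d_a}$. Call $\theta$ \emph{free} if $\prod_ay_a^{k_a}\ne1$ for every nonzero integer vector $(k_a)$. Each relation $\prod_ay_a^{k_a}=1$ is analytic on the connected set of all positive $(\pi,P)$. None holds identically, because $y(\theta^{(t)})\sim td$ as $t\downarrow0$ and $d$ ranges over an open set. So almost every $\theta$ is free.

\begin{lem}\label{lem:conv}
Let $\theta$ be smooth and free, with $I_\Cc(\theta,u)=u^TI_*u$ for all $u$. Draw $A$ under $\theta$, and mark each edge independently with probability $q<1$. If $\Phi_1,\dots,\Phi_n\in[-1,1]$ are computed from the graph of marked edges by an algorithm in $\Cc$, then for all $a$ and $r$,
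\[
\limsup_n\bigl|\E\,\av_i\Phi_i\{\sigma_{ia}-x^r_a(i)\}\bigr|\le\|x-x^r\|_2 .
\]
\end{lem}

\begin{proof}
In this proof $\tau$ carries its edge marks, which do not affect $x$. The copy $\tau'$ has no marks. Along a subsequence there are functions $\omega_a(\tau)\in[-1,1]$ with
\[
\E\,\av_i\Phi_i\sigma_{ia}f(i)\to\E[\omega_ax_af]
\]
for all local functions $f$ of the marked graph. It suffices to show that $\omega_a$ does not depend on $a$, since the limit in the lemma is then $\E[\omega_1(x_a-x^r_a)]$. Put $\xi_a=\omega_ax_a$. Let $u$ be the coordinate direction of $P_{11}$, and take $Z_k$ and $\Delta$ from Lemma~\ref{lem:opt}.

\emph{Step 1: The kernel $G(\tau,\tau')=(\xi^TPx')\,\dot z/z$ has finite rank.}
Take bounded local $f,\tilde f$ with $\E[f\xi]=0$ and $\E[\tilde fx]=0$, where $\tilde f$ ignores the marks. Poisson laws with distinct means are linearly independent, so there is a bounded function $\psi$ of the degree, with values in $\mathbb R^K$, such that $\E[\psi x^T]$ is the identity matrix.

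Let $B$ be a random subgraph of unmarked edges, which contains each edge of $A$ with probability $\delta<1-q$. Evaluate $f,\tilde f,\psi$ on $A-B$, and form the $(K+1)\times(K+1)$ matrix
\[
M=\frac1{n\delta}\sum_{i\ne j}B_{ij}\,\phi_i\tilde\phi_j^T,\qquad
\phi_i=\begin{pmatrix}\Phi_if(i)\\ \psi(i)\end{pmatrix},\qquad
\tilde\phi_j=\begin{pmatrix}\tilde f(j)\\ \psi(j)\end{pmatrix}.
\]
This is a weighted form of the block compression in \cite{ACBL}, with one block too many. Given $c$, the marked graph $A-B$ and the $\Phi_i$, the $B_{ij}$ with $i<j$ are independent Bernoulli variables. Their means are $p^B_{ij}=\delta p_{ij}(1+O(1/n))$ off the edges of $A-B$, and zero on them. Put $R=\av_i\phi_i\sigma_i^T$ and $\tilde R=\av_j\tilde\phi_j\sigma_j^T$. In all moments,
\[
M=RP\tilde R^T+M^0+O(1/n),\qquad M^0=\frac1{n\delta}\sum_{i\ne j}(B_{ij}-p^B_{ij})\phi_i\tilde\phi_j^T=O(n^{-1/2}).
\]
The first term has rank at most $K$. Let $\nu$ and $\tilde\nu$ be the vectors of signed maximal minors of $R$ and $\tilde R$, so that $\nu^TR=0$. Expanding the determinant,
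\[
\det M=(\det P)\,\nu^TM^0\tilde\nu+O(1/n).
\]
Thus $F=\E[n\det M\mid A]$ is a statistic in $\Cc$ with variance $O(n)$. By the conditional form of (\ref{eq:ibp}) for $B_{ij}$,
\[
\ip F{S-Z_k}=(\det P)\lim_n\E\,\av_i\av_j\,(\nu^T\phi_i)(\tilde\nu^T\tilde\phi_j)\bigl\{\dot P_{c_ic_j}-P_{c_ic_j}\eta_{Z_k}(i,j)\bigr\}.
\]
The term with $\dot P$ vanishes because $\nu^TR=0$. Our hypothesis is (\ref{eq:CR}) with $\theta_n=\theta$, so by (\ref{eq:orth}) the left side tends to $0$ as $k\to\infty$, for each $\delta$.

We evaluate the right side up to errors that vanish with $\delta$. They do so uniformly in $k$, because $\eta_{Z_k}$ is bounded in $L^2$. To this accuracy, $f,\tilde f,\psi$ may be evaluated on $A$, and we may take $\tilde\nu^T=(1,0)$ and $\nu^T=(1,-R_0)$, where $R_0=\av_i\Phi_if(i)\sigma_i^T$. The coefficient of $R_0$ is an average of local functions and labels, and converges to a constant. Since $\E R_0\to\E[f\xi]^T=0$, this term disappears. In the remaining term the average over $j$ obeys the law of large numbers, and the limit is $\E[f(\tau)\tilde f(\tau')(\xi^TPx')\eta_{Z_k}]$. Letting $k\to\infty$ and then $\delta\to0$,
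\[
\E[f(\tau)\tilde f(\tau')G(\tau,\tau')]=0 .
\]
The admissible $f$ and $\tilde f$ are dense in subspaces of codimension at most $K$. So $G$ has rank at most $2K$.

\emph{Step 2: Adding an unmarked pendant edge at the root does not change $\omega_a$.}
For bounded local $f$, consider
\[
\E\,\av_i\Phi_i\sigma_{ia}\sum_jf^{-j}(i).
\]
Here $j$ runs over the nodes of degree one joined to $i$ by an unmarked edge, and $f^{-j}$ is evaluated with that edge deleted. The deletion leaves $\Phi_i$ unchanged and isolates $j$. The expression therefore equals
\[
\E\,\av_i\Phi_i\sigma_{ia}f(i)\,(1-q)\av_jP_{ac_j}1\{j\text{ is isolated}\}+o(1)\ \longrightarrow\ \lambda_a\E[\omega_ax_af],
\]
where $\lambda_a=(1-q)\sum_bP_{ab}\pi_be^{-d_b}>0$. By the definition of $\omega_a$ and Mecke's formula, the same limit is $\lambda_a\E[\omega_a(\tau\oplus\bullet)x_af]$. Since $x_a>0$, the claim follows.

\emph{Step 3: Finite rank forces $\omega_a$ to be constant in $a$.}
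Let $\tau[k]$ be $\tau$ with $k$ unmarked pendant edges added at the root. The law of $\tau[k]$ is absolutely continuous with respect to that of $\tau$, and the stars $\bullet[l]$ have positive probability. So for almost every $\tau$ the infinite matrix $G(\tau[k],\bullet[l])$, $k,l\ge0$, has finite rank. Fix such a $\tau$.

We have $x_a(\tau[k])\propto x_a(\tau)y_a^k$ and $\ell_a(\tau[k])=\ell_a(\tau)+k\beta_a$ for constants $\beta_a$, and likewise for $\bullet[l]$. By (\ref{eq:lin}),
\[
\dot z=\sum_{a,b}x_aP_{ab}x_b'\bigl(\dot P_{ab}/P_{ab}+\ell_a+\ell'_b\bigr)-z(s+s').
\]
The last term contributes a kernel of finite rank to $G$. Remove it, use Step 2, and rescale rows and columns. We find that
\begin{equation}\label{eq:rat}
\frac{\Bigl(\sum_{a,b}\omega_aW_{ab}Y_aY'_b\Bigr)\Bigl(\sum_{a,b}W_{ab}Y_aY'_b\bigl\{\dot P_{ab}/P_{ab}+\ell_a(\tau)+\ell_b(\bullet)+k\beta_a+l\beta_b\bigr\}\Bigr)}{\sum_{a,b}W_{ab}Y_aY'_b}
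\end{equation}
has finite rank as a matrix in $(k,l)$. Here $W_{ab}=x_a(\tau)P_{ab}x_b(\bullet)>0$, $Y_a=y_a^k$ and $Y'_b=y_b^l$.

Choose a maximal nonsingular submatrix. It expresses (\ref{eq:rat}), at all integers $k,l\ge0$, as a finite sum of products of a rational function of $(k,Y)$ and a rational function of $(l,Y')$. Since $\theta$ is free, the sequences $k,y_1^k,\dots,y_K^k$ are algebraically independent. The expression is therefore an identity in the indeterminates $k,Y,l,Y'$.

The denominator of (\ref{eq:rat}) is a bilinear form of rank $K\ge2$. It is irreducible and involves both sets of variables, so it divides no denominator in the sum of products. Hence it divides one of the two factors of the numerator. If it divided the second, then $\dot P_{ab}/P_{ab}+\ell_a(\tau)+\ell_b(\bullet)$ would not depend on $(a,b)$. This is impossible, as its values at $(1,1)$ and $(2,2)$ minus its values at $(1,2)$ and $(2,1)$ sum to $1/P_{11}$. So it divides the first, and $\omega_a$ does not depend on $a$.
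\end{proof}

Now assume (b). By thinning, $\mse(\theta^{(t)})$ is nonincreasing in $t$. So for almost every $\theta\in U$ it is continuous at $t=1$, and $\theta^{(t)}$ satisfies the hypothesis of Lemma~\ref{lem:conv} for almost every $t$ near $1$. Fix such a $\theta$ and such a $t>1$. By thinning, couple graphs $A^0\subset A^1\subset A$ with parameters $\theta$, $\theta^{(\sqrt t)}$ and $\theta^{(t)}$. Write $x^r$ for BP on $A^0$, and $\tilde x^r$ for BP on $A$.

Let $\hat x$ be computed from $A^0$ in $\Cc$. After projection we may assume that it lies in the simplex. Put $\Phi_i=\hat x_i-x^r(i)$ and $Y=\av_i\Phi_i^T(\sigma_i-x^r(i))$. The loss of $\hat x$ is at least $\mse(\theta)-2Y-o_P(1)$, so we must show that $Y$ is small.

Given $(c,A^0)$, the degrees in $A^1-A^0$ are asymptotically pairwise independent Poisson variables with means $(\sqrt t-1)d_{c_i}$. A bounded function of this degree is thus asymptotically unbiased for $\sigma_i$. Substituting it for $\sigma_i$ and truncating to $[-2,2]$ gives an estimate $\hat Y=Y+o_P(1)$ computed from $A^1$.

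Apply Lemma~\ref{lem:conv} at $\theta^{(t)}$ to the coordinates of $\hat Y\Phi_i/2$, with $A^1$ as the marked graph. On the tree, $\|\tilde x^r-x^r\|_2^2=\mse_r(\theta)-\mse_r(\theta^{(t)})$. We obtain
\[
\limsup_n\E Y^2\le2K\Bigl(\|\tilde x-\tilde x^r\|_2+\{\mse_r(\theta)-\mse_r(\theta^{(t)})\}^{1/2}\Bigr).
\]
The right side vanishes as $r\to\infty$ and then $t\downarrow1$. Hence (B) holds at $\theta$, and the proof of Theorem~\ref{thm:main} is complete.\qed

\subsection{Proof of Theorem \ref{thm:large} (large degrees)}

We show that distant labels are irrelevant, following the approach used for the symmetric model in \cite{MNS16,YP}. Let $x^{r,+}$ be the posterior of the root given $r$ generations of $\tau$ and the labels in generation $r$. Let $V_r(\tau)$ be the conditional mean of $|x^{r,+}-x^r|^2$ given those $r$ generations. Constants below depend only, and continuously, on $K$ and $P_{\max}/P_{\min}$.

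Condition on $r+1$ generations, and let $Q_a$ be the law of the boundary labels given $c=a$. It is a product over the subtrees. Its $j$th factor has density $(Px^{r,+}(\tau_j))_a/(Px^r(\tau_j))_a$ with respect to a law that does not depend on $a$. These densities are bounded above and below, so $\mathrm{KL}(Q_a,Q_b)\le C\sum_jV_r(\tau_j)$. By Pinsker's inequality and convexity of $\mathrm{KL}$,
\[
V_{r+1}\le2\sum_{a\ne b}x_a^{r+1}x_b^{r+1}\,\mathrm{KL}(Q_a,Q_b)\le C\bigl(1-|x^{r+1}|^2\bigr)\sum_jV_r(\tau_j).
\]
Attaching one subtree multiplies each $x^{r+1}_a$ by at most $P_{\max}/P_{\min}$. So (\ref{eq:mecke0}) gives
\[
\E V_{r+1}\le CP_{\max}\mse_1(\theta)\,\E V_r .
\]
Let $U_0$ be the open set on which this coefficient is less than $1$. Classification by degree shows that $\mse_1(\theta^{(t)})$ decays exponentially in $t$, so $U_0$ contains $\theta^{(t)}$ for large $t$.

In the graph, condition on $A$ and on all labels at distance at least $r$ from node $1$. The absent edges at a node $i$ closer than $r$ contribute a factor $e^{-d_{c_i}}(1+o_P(1))$ to the posterior, exactly as in the tree. The posterior of $c_1$ is therefore $x^{r,+}+o_P(1)$. Node $2$ is far from node $1$ with probability tending to one, and hence
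\[
\limsup_n\E\bigl|\E[\sigma_1\mid A,c_2]-x^r(1)\bigr|\le(\E V_r)^{1/2}.
\]
For any estimate $\hat x$ with values in the simplex, define $Y=\av_i(\hat x_i-x^r(i))^T(\sigma_i-x^r(i))$ as before. Expanding the square gives $\limsup_n\E Y^2\le C(\E V_r)^{1/2}$. On $U_0$ this tends to $0$ as $r\to\infty$, which proves (B). The last assertion follows from Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem \ref{thm:gap} (a gap in the variance)}

Throughout, $U_\kappa$ is as small as needed in terms of $\kappa$, and $C$ denotes absolute constants.

\emph{The bound on $I_*$.} Let $u$ be the coordinate direction of $P_{11}$. View the model $\theta$ as a thinning of $\theta^{(2)}$, and let all tree quantities refer to $\theta^{(2)}$. For a tree statistic $Z$, (\ref{eq:FS}) and Lemma~\ref{lem:thin} give
\[
\ip SZ_\theta=\E[x_1x_1'\,\eta_{\bar Z}],\qquad \ip ZZ_\theta\ge\Ec(\bar Z)\ge P_{\min}\,\E\eta_{\bar Z}^2 .
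\]
By Cauchy--Schwarz, $u^TI_*(\theta)u\le(\E x_1^2)^2/P_{\min}$.

Put $w_r=\E(x_1^r)^2$. Let $H$ be the likelihood ratio of $r+1$ generations under $c=1$ against $c=2$. Then $x_1^{r+1}\le\pi_1H/\pi_2$ and $w_{r+1}=\pi_1\E[x_1^{r+1}\mid c=1]$. Since $H$ is a likelihood ratio of Poisson processes,
\[
w_{r+1}\le\frac{\pi_1^2}{\pi_2}\,\E[H\mid c=1]=\frac{\pi_1^2}{\pi_2}\exp\Bigl(2\,\E\frac{\{(Px^r)_1-(Px^r)_2\}^2}{(Px^r)_2}\Bigr).
\]
At $\theta_\kappa$ the exponent is $2\gamma w_r$. On $U_\kappa$ we may assume that it is at most $2\gamma w_r+1/20$, and that $\pi_1^2/\pi_2\le1.1\kappa^2$. If $w_r\le2\kappa^2$, then $w_{r+1}\le1.1e^{0.3}\kappa^2\le2\kappa^2$. As $w_0=\pi_1^2$, induction gives $\E x_1^2\le2\kappa^2$. Thus $u^TI_*u\le C\kappa^6$, and
\[
v^TI_*^{-1}v\ge1/(u^TI_*u)\ge C^{-1}\kappa^{-6}.
\]

\emph{The estimator.} Split the edges by fair coin tosses into $A^1$ and $A^2$. Let $\hat V$ be a set of $\lfloor\kappa n\rfloor$ nodes spanning the most edges of $A^1$. Given the labels, at $\theta_\kappa$, a set of this size with a fraction $\alpha$ of its nodes in community $1$ spans $(1+\alpha^2)n/64+o(n)$ such edges on average. On $U_\kappa$ this mean is at most $1.3n/64$ when $\alpha\le1/2$. With probability tending to one, it is at least $1.9n/64$ for a set with the largest $\alpha$.

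By the Chernoff bound, each of these counts falls on the wrong side of $1.6n/64$ with probability at most $e^{-n/C}$. There are at most $(e/\kappa)^{\kappa n}$ sets. So for small $\kappa$, with probability tending to one, at least half of $\hat V$ lies in community $1$. The set $V=\hat V\cup\{1,\dots,\lfloor\kappa n\rfloor\}$ then has label proportions $\pi^V$ with $\pi_1^V\in[1/5,3/5]$.

Put $\lambda=\gamma|V|/(2n)$. Then $\lambda\ge1$ and $\lambda|V|\ge n/C$. Given $(c,A^1)$, the edges of $A^2$ are independent, with probabilities $p_{ij}/2+O(n^{-2})$ off the $O_P(n)$ edges of $A^1$. For $|T|\le3$, let $Y_T$ be the count of $T$ in the graph induced by $A^2$ on $V$, divided by $|V|\lambda^{|T|}$. Its conditional mean is $\mu_T(\pi^V,P/\gamma)+O_P(1/n)$. Only pairs of copies that share an edge contribute to its conditional variance, which is at most $C/(\lambda|V|)+o(1/n)\le C/n$.

The map $\Psi$ has an absolute Lipschitz constant near the moments of the parameters $(\pi^V,P/\gamma)$, since these lie in a fixed compact subset of $\Theta$. Let $\check P_{11}$ be $\gamma$ times the $P_{11}$ coordinate of $\Psi((Y_T))$. Outside an event of vanishing probability, its mean squared error is at most $C\gamma^2/n$. All of this is uniform over $\theta_w$ with $|w|\le M$. The risk is therefore at most $C\gamma^2\le C\kappa^{-4}$.\qed

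\section{Discussion}\label{sec:disc}

For generic sparse block models, the rate $\sqrt n$ can be had from degrees alone. In that sense parameters are easier than labels, as \cite{ACBL} suggested. Theorem~\ref{thm:main} shows that at the level of the constant the difference disappears: on open sets and up to null sets, improving on tree counts and improving on belief propagation are the same computational problem. Theorem~\ref{thm:formula} shows that a pseudo-likelihood, once refined and corrected for the double use of edges, describes the resulting bound exactly.

Several questions remain. Our parameter space excludes models with equal expected degrees, such as the planted partition model. There, local statistics do not distinguish the communities and a global initialization is needed. We expect an analogous theory for trees marked by a spectral labeling, but have not proved one. We have not described the exceptional null set. Nor have we bounded the speed at which $I_m$ approaches $I_*$, and the cost of $\hat\theta_m$ grows quickly with $m$, so our results say nothing about performance at a given sample size. The formula (\ref{eq:formula}) suggests that belief propagation with parameter updates attains $I_*$ directly, and a proof of this would give a more practical route to the bound.

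\appendix
\section*{Appendix: Two facts about tree counts}

\begin{lem}\label{lem:clt}
Consider finitely many counts of trees, allowing one-vertex trees and prescribed labels at some vertices. After centering and division by $\sqrt n$, they are asymptotically normal jointly with the complete-data score, and their moments converge, uniformly on compact subsets of $\Theta$. The covariances of the $N_T$ are given by (\ref{eq:moments}), and $\Sigma_m$ is positive definite.
\end{lem}

\begin{proof}
The central limit theorem is standard; compare \cite{BCL}. A joint cumulant of indicators of copies vanishes unless their union $H$ is connected, and is then $O(n^{-|E(H)|})$. There are $O(n^{|V(H)|})$ placements of $H$, so every joint cumulant of the counts is $O(n)$. After normalization, those of order at least three tend to zero. In the covariance, unions that are trees give the first term of $\Sigma_{TT'}$. The second term corrects the product of the means for overlapping placements. Up to $O_{L^2}(1)$, the score is a centered linear combination of labeled vertex and edge counts, so it is covered as well.

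For positive definiteness, take a nonzero tree statistic, and let $T$ be a largest tree with a nonzero coefficient $\beta$. Expand the statistic in products of the variables $A_{ij}-p_{ij}$, which are orthogonal given the labels. The products over copies of $T$ arise from no other term, and contribute $n\beta^2|\mathrm{Aut}(T)|\mu_T(1+o(1))$ to the variance.
\end{proof}

\begin{lem}\label{lem:dense}
The space $\Pc$ is dense in $L^2(\rho)$.
\end{lem}

\begin{proof}
Let $\rho_r$ be the law of the first $r$ generations. We show by induction that counts of rooted trees of depth at most $r$ span a dense subspace of $L^2(\rho_r)$. For $r=0$ there is nothing to prove.

The law $\rho_{r+1}$ is a mixture of Poisson processes with intensities at most $P_{\max}\rho_r$. It is therefore at most $e^{P_{\max}}$ times the law $\Pi$ of the Poisson process with intensity $P_{\max}\rho_r$. By the Wiener--It\^o expansion \cite[Chapter 18]{LP}, the multiple integrals of $f_1\otimes\dots\otimes f_k$, with the $f_l$ in a dense subspace of $L^2(\rho_r)$, span a dense subspace of $L^2(\Pi)$. Each of these integrals is a linear combination of sums of products of the $f_l$ over distinct subtrees of the root. When the $f_l$ are rooted tree counts, so are these sums. This completes the induction, and martingale convergence in $r$ gives the lemma.
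\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Adl} Adleman, L. (1978). Two theorems on random polynomial time. In \emph{Proc. 19th IEEE Symposium on Foundations of Computer Science} 75--83.

\bibitem{ACBL} Amini, A. A., Chen, A., Bickel, P. J. and Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. \emph{Ann. Statist.} \textbf{41} 2097--2122.

\bibitem{BR} Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In \emph{Proc. 26th Conference on Learning Theory}.

\bibitem{BCL} Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. \emph{Ann. Statist.} \textbf{39} 2280--2301.

\bibitem{BCCZ} Bickel, P., Choi, D., Chang, X. and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Ann. Statist.} \textbf{41} 1922--1943.

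\bibitem{BJR} Bollob\'as, B., Janson, S. and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} \textbf{31} 3--122.

\bibitem{CDP} Celisse, A., Daudin, J.-J. and Pierre, L. (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. \emph{Electron. J. Stat.} \textbf{6} 1847--1899.

\bibitem{DKMZ} Decelle, A., Krzakala, F., Moore, C. and Zdeborov\'a, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} \textbf{84} 066106.

\bibitem{DHSS} Ding, J., Hua, Y., Slot, L. and Steurer, D. (2025). Low degree conjecture implies sharp computational thresholds in stochastic block model. Preprint.

\bibitem{Gha} Ghandali, S. (2026). Slow beats fast at the Kesten--Stigum threshold: Minimax, Fisher-information and belief-propagation characterizations of the information-computation gap in sparse stochastic block models. arXiv:2610.08872.

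\bibitem{Han} Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} \textbf{50} 1029--1054.

\bibitem{HLL} Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: First steps. \emph{Social Networks} \textbf{5} 109--137.

\bibitem{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge Univ. Press.

\bibitem{Lin} Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. \emph{Ann. Statist.} \textbf{17} 722--740.

\bibitem{LG} Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.} \textbf{52}.

\bibitem{Mon} Montanari, A. (2015). Finding one community in a sparse graph. \emph{J. Stat. Phys.} \textbf{161} 273--299.

\bibitem{MW} Montanari, A. and Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

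\bibitem{MNS15} Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} \textbf{162} 431--461.

\bibitem{MNS16} Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.} \textbf{26} 2211--2256.

\bibitem{MSS} Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

\bibitem{RSZ} Ricci-Tersenghi, F., Semerjian, G. and Zdeborov\'a, L. (2018). Typology of phase transitions in Bayesian inference problems. arXiv:1806.11013.

\bibitem{SW} Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. In \emph{Proc. 57th ACM Symposium on Theory of Computing}.

\bibitem{TCP} Tang, M., Cape, J. and Priebe, C. E. (2017). Asymptotically efficient estimators for stochastic blockmodels: The naive MLE, the rank-constrained MLE, and the spectral. arXiv:1710.10936.

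\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge Univ. Press.

\bibitem{Var} Varadhan, S. R. S. (1993). Nonlinear diffusion limit for a system with nearest neighbor interactions II. In \emph{Asymptotic Problems in Probability Theory: Stochastic Models and Diffusions on Fractals} 75--128. Longman.

\bibitem{YP} Yu, Q. and Polyanskiy, Y. (2022). Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242.

\end{thebibliography}
\end{document}
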